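# How Much Does Adaptive Singular Value Thresholding Gain from Low Rank?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive singular value thresholding (ASVT) is a variant of the least mean square (LMS) algorithm that tracks a drifting low-rank matrix from incomplete, noisy measurements. This paper determines its optimally tuned worst-case error under slow drift, up to universal constants. On $n\times n$ matrices of rank $r$, ASVT performs like an LMS filter with $n^{8/5}r^{2/5}$ unknowns. This lies between the $n^2$ entries and the roughly $nr$ degrees of freedom. For rectangular matrices the exponents change at an explicit aspect ratio. The exponent $8/5$ comes from repulsion between singular values, which makes the noise floor decay only as the $-4/3$ power of the threshold. As a consequence, the worst-case error of ASVT exceeds those of singular value regularized LMS and proximal LMS by a power of $n/r$. The bounds hold in every dimension, contain no logarithms, and need no incoherence.**

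***Index Terms*—Least mean squares, low-rank matrix completion, linearized Bregman iteration, random matrices**

## I. Introduction

An LMS filter tracks a moving parameter by balancing lag against noise. Suppose that an $m\times n$ matrix moves by at most $\alpha$ per step, and that each entry is observed with probability $\rho$ in noise of variance $\sigma^2$. Under slow drift, the best step size gives a mean-square error (MSE) of order
$$\left(\alpha\sigma^2 d/\rho\right)^{2/3}\tag{1}$$
with $d=mn$. For any other algorithm, call the value of $d$ that describes its best-tuned error the *effective dimension*.

Tripathi, Mohan, and Rajawat [1] proposed three LMS variants for matrices of low rank: ASVT, singular value regularized LMS (SVR-LMS), and proximal LMS (PLMS). ASVT was the most accurate in their localization experiments. Their steady-state bounds, however, are smallest when the regularization is switched off, so they show no benefit from low rank.

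This paper asks what the effective dimension of ASVT is. The natural guess is $nr$, since a single application of singular value thresholding attains that order in denoising [2]. The guess is wrong. For $r\le m\le n$, the answer is
$$d_{\rm asvt}=\max\left\{(mn)^{4/5}r^{2/5},\ n\sqrt{mr}\right\}.\tag{2}$$
The lower bound holds for every drift level, threshold, and step size in $(0,2)$. The matching upper bound holds under an explicit slow-drift condition.

Sec. I-A reviews earlier work, and Sec. II fixes the model. Sec. III states the results for ASVT, Sec. IV compares the three algorithms, and Sec. V concludes. The proofs are in the appendices.

### A. Related Work

ASVT is an online form of the algorithm of Cai, Candès, and Shen [3], and the matrix version of the online linearized Bregman iteration of Hu and Chklovskii [4]. For a fixed sparse vector, [4] finds a steady-state error that depends only on the number of nonzero taps, using the approximation that the other taps remain zero. The matrix analogue of the error neglected there is what determines (2). Convergence of dual averaging and matrix mirror descent to a fixed solution is studied in [5], [6].

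For moving targets, Cutler, Drusvyatskiy, and Harchaoui [7] bound the error of proximal stochastic gradient descent. Their noise term is the total gradient variance, which corresponds to $d=mn$. Rank-dependent rates are known for estimators that solve a matrix recovery problem over a time window [8]–[10]. Those results do not cover the recursions of [1]. I know of no earlier matching upper and lower tracking bounds for ASVT.

Several tools are borrowed. The random matrix in Appendix B follows the log-concave law that Lotz *et al.* [11] associate with a convex body, here the spectral-norm ball. The variance inequality used there is equivalent to their Remark 3.2. The divergence of the thresholding map is from Candès, Sing-Long, and Trzasko [12]. Integration by parts against spectral functions is the loop-equation method of random matrix theory [13]. Coupling a recursion to a diffusion through common noise is standard in the analysis of Langevin algorithms [14].

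The Frobenius, spectral, and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_\star$. Singular values are $s_1\ge s_2\ge\cdots$, the entrywise product is $\odot$, and $\|W\|_{L^2}=(\mathbb E\|W\|^2)^{1/2}$. The letters $c,C$ denote positive universal constants that may change from line to line.

## II. Problem Formulation and Background

Let $1\le r\le m\le n$ and $\alpha,\sigma>0$. At time $t$, the $m\times n$ matrix $M_t=X_t^\star+E_t$ is observed on the support of a 0–1 matrix $J_t$.

**A1.** The entries of all $J_t$ are independent Bernoulli variables with mean $\rho\in(0,1]$.

**A2.** The entries of all $E_t$ are independent centered Gaussians of variance $\sigma^2$, independent of the masks.

**A3.** The target is deterministic, with $\operatorname{rank}X_t^\star\le r$ and $\|X_{t+1}^\star-X_t^\star\|\le\alpha$.

Let $D_\lambda$ replace each singular value $s$ by $(s-\lambda)_+$. For a step size $0<\mu<2$ and a threshold $\lambda\ge0$, ASVT is the recursion
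$$Y_{t+1}=Y_t+\mu J_t\odot(M_t-\hat X_t),\qquad \hat X_t=D_\lambda(Y_t).\tag{3}$$
The other two algorithms first form $\hat X_t+\mu J_t\odot(M_t-\hat X_t)$. PLMS applies $D_{\mu\lambda}$ to this matrix. SVR-LMS subtracts $\mu\lambda UV^T$ from it, where $\hat X_t=U\Sigma V^T$ is a compact singular value decomposition (SVD). All recursions start at zero.

Write $e_t=\hat X_t-X_t^\star$ and
$$\operatorname{av}(x_t)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E x_t .$$
The *tracking MSE* $\mathcal R$ is the supremum of $\operatorname{av}\|e_t\|^2$ over targets satisfying (A3). The *noise floor* $\mathcal N\le\mathcal R$ is the value of $\operatorname{av}\|e_t\|^2$ for the zero target. The following abbreviations are used throughout:
$$\gamma=\mu\rho,\qquad \theta=\mu\sigma^2,\qquad v=\alpha/\gamma .\tag{4}$$
For plain LMS, $v$ is the lag and $\theta$ is the order of the variance per entry. The product $v\theta=\alpha\sigma^2/\rho$ does not depend on the tuning.

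## III. Tracking Performance of ASVT

### A. The Effective Dimension

The main result is proved in Appendix C.

**Theorem 1.** *Let $d=d_{\rm asvt}$. For all $0<\mu<2$ and $\lambda\ge0$, ASVT satisfies*
$$\mathcal R\ge c\left(\alpha\sigma^2d/\rho\right)^{2/3}.\tag{5}$$
*Conversely, choose*
$$\mu=\left(\frac{\alpha^2}{\rho^2\sigma^2d}\right)^{1/3},\qquad \lambda=\sigma\sqrt{\mu d/r}.\tag{6}$$
*If the drift is slow enough that this $\mu$ is at most $(r/m)^2$, then $\mathcal R\le C(\alpha\sigma^2d/\rho)^{2/3}$.*

The first term in (2) is the larger one when $m^3\ge n^2r$. This includes all square matrices, for which $d_{\rm asvt}=n^{8/5}r^{2/5}$. The theorem combines two effects of the threshold, described next.

### B. The Noise Floor

Define
$$q=\frac{mn\sqrt\theta}{\lambda},\qquad \nu(q)=\min\left\{mn,\ q^{4/3}+\frac{q^2}{m}\right\},\qquad S=\lambda^2m+\theta mn,$$
with $q=\infty$ when $\lambda=0$. The following theorem is proved in Appendix B.

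**Theorem 2.** *For all $0<\mu<2$ and $\lambda\ge 0$, ASVT satisfies*
$$\mathcal N\ge c\,\theta\,\nu(q).\tag{7}$$
*If $1\le q<\infty$, then for every $h$ with $\mu\le h\le1$,*
$$\mathcal N\le C\left[\theta\,\nu(q)+hS+\sqrt{hS\theta mn}+\frac{\mu}{h}\,\theta mn\right].\tag{8}$$

With $m,n,q$ fixed and $h=\sqrt\mu$, the last three terms are $o(\theta)$ as $\mu\to0$, so the bounds match. For square matrices and $\lambda=\kappa\sqrt{\theta n}$ with $1\le\kappa\le n^{3/2}$, the small-step noise floor has order $\theta n^2\kappa^{-4/3}$. In denoising, by contrast, a threshold at a large constant multiple of the noise spectral norm removes essentially all of the noise.

The intuition is as follows. Recursion (3) accumulates noise until $Y_t$ reaches the threshold, however large it is. In equilibrium, the feedback must balance the incoming noise, which requires $\lambda\|\hat X_t\|_\star\approx\theta mn$. Singular values repel each other, so if $k$ of them exceed the threshold, they do so by about $\sqrt{\theta k}$. Hence $k^{3/2}\approx q$, and the error is about $\theta k^2=\theta q^{4/3}$.

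### C. The Cost of Drift

A large threshold lowers the noise floor but slows the response. The next theorem is proved in Appendix C.

**Theorem 3.** *For ASVT with $0<\mu<2$, let $\varepsilon$ be the supremum of $\operatorname{av}\|e_t\|$ over targets satisfying (A3). Then*
$$\mathcal R\ge\varepsilon^2\ge\max\left\{v^2,\ v\lambda\sqrt r/192\right\}.\tag{9}$$
*If $\mu\le1$, then also*
$$\mathcal R\le C\left(\mathcal N+v^2+r\lambda^2\right).\tag{10}$$

The second term in (9) arises when the target changes sign. The matrix $Y_t$ must then cross the spectral ball of radius $\lambda$ before the estimate can follow.

This term is missing from [1, Theorem 1], whose proof takes the dual optimum to move by at most $\alpha$ per step. For $\lambda=v/\rho$ and small noise, that theorem would give $\varepsilon\le3v$, whereas (9) gives $\varepsilon\ge v/\sqrt{192\rho}$. It therefore needs correction for small $\rho$. No bound from [1] is used here.

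## IV. Comparison with the Other Algorithms

The following bound, proved in Appendix D, separates ASVT from the other two algorithms.

**Theorem 4.** *Let $d=n\sqrt{mr}$, take $\mu$ as in (6) with this $d$, and set $\lambda=\rho\sigma\sqrt{\mu d/r}$. There is a universal $c_0>0$ such that, if $\mu\le c_0r/m$, both SVR-LMS and PLMS satisfy $\mathcal R\le C(\alpha\sigma^2d/\rho)^{2/3}$.*

A further benchmark is to run plain LMS and report the best rank-$r$ approximation of its iterate, without feeding that approximation back. This is the familiar principle of averaging before thresholding (cf. [8]–[10]). Its MSE is at most $C(v^2+\theta nr)$, as checked at the end of Appendix D.

For square matrices with $\alpha^2\le c\rho^2\sigma^2n^{3/2}r^{1/2}(r/n)^6$, all the slow-drift conditions hold. Up to constants, the results are as follows.

| Algorithm | Effective dimension | MSE relative to LMS |
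|---|---|---|
| LMS | $n^2$ | $1$ |
| ASVT | $n^{8/5}r^{2/5}$ | $(r/n)^{4/15}$ |
| SVR-LMS, PLMS | at most $n^{3/2}r^{1/2}$ | at most $(r/n)^{1/3}$ |
| LMS, then truncation | at most $nr$ | at most $(r/n)^{2/3}$ |

Thus, for large $n/r$, no tuning of ASVT matches SVR-LMS or PLMS in the worst case. The proved gap $(n/r)^{1/15}$ grows slowly. It does not conflict with the localization experiments in [1], which use $n=50$ and $\mu=1$.

## V. Conclusion

Under slow drift, optimally tuned ASVT has effective dimension $\max\{(mn)^{4/5}r^{2/5},n\sqrt{mr}\}$. It gains a power of $m/r$ from low rank, but a smaller power than the degrees of freedom suggest. The results concern time-averaged errors and constant parameters. The constants and the slow-drift condition have not been optimized.

## Appendix A: Preliminaries

Let $\mathbb E_t$ denote expectation given the data before time $t$. Put $\xi_t=\mu J_t\odot E_t$. Its entries are independent and symmetric, with variance $\gamma\theta$. All iterates have finite moments of every order. The operation $\operatorname{av}$ is subadditive and obeys Hölder's inequality.

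Recall that $Z\in\partial\|X\|_\star$ exactly when $\|Z\|_{\rm op}\le1$ and $\langle Z,X\rangle=\|X\|_\star$. All three algorithms have the form
$$Y_{t+1}=Y_t-\mu J_t\odot e_t+\xi_t-\tau Z_t,\qquad Y_t=\hat X_t+\beta Z_t,\qquad Z_t\in\partial\|\hat X_t\|_\star .\tag{11}$$
The pair $(\beta,\tau)$ is $(\lambda,0)$ for ASVT, $(0,\mu\lambda)$ for SVR-LMS, and $(\mu\lambda,\mu\lambda)$ for PLMS.

The function
$$\Phi(Y)=\tfrac12\|D_\lambda(Y)\|^2=\max_X\left\{\langle X,Y\rangle-\lambda\|X\|_\star-\tfrac12\|X\|^2\right\}\tag{12}$$
is convex, with gradient $D_\lambda$. Since $D_\lambda$ is a proximal map [3],
$$\langle Y-Y',D_\lambda(Y)-D_\lambda(Y')\rangle\ge\|D_\lambda(Y)-D_\lambda(Y')\|^2.\tag{13}$$

**Lemma 1.** *Let $\operatorname{rank}X^\star\le r$, $e=X-X^\star$, $Z\in\partial\|X\|_\star$, and $Z'\in\partial\|X'\|_\star$. Then*
$$\langle Z,X^\star\rangle\ge\|X^\star\|_\star-6\sqrt r\,\|e\|,\tag{14}$$
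$$\langle Z-Z',e-X'\rangle\ge-2\sqrt r\,\|e\|.\tag{15}$$

*Proof:* Let $X_{(r)}$ be the rank-$r$ truncation of $X$. Every singular pair of $X$ with $s_i>0$ has $u_i^TZv_i=1$, so $\langle Z,X_{(r)}\rangle=\|X_{(r)}\|_\star$. Hence
$$\langle Z,X^\star\rangle\ge\|X^\star\|_\star-2\|X_{(r)}-X^\star\|_\star.$$
The last matrix has rank at most $2r$ and Frobenius norm at most $2\|e\|$. This gives (14).

Next, $\langle Z-Z',-X'\rangle\ge0$ and $\langle Z-Z',e\rangle\ge\|X\|_\star-\|X^\star\|_\star-\|e\|_\star$. Mirsky's inequality [15] states that $\|A-B\|_\star\ge\sum_i|s_i(A)-s_i(B)|$. With $A=X^\star$ and $B=-e$, it gives
$$\|X\|_\star\ge\|X^\star\|_\star+\|e\|_\star-2\sum_{i\le r}s_i(e),$$
and (15) follows. ∎

For ASVT with the zero target, expanding (11) gives
$$\mathbb E_t\|Y_{t+1}\|^2=\|Y_t\|^2-\gamma(2-\mu)\|\hat X_t\|^2-2\gamma\lambda\|\hat X_t\|_\star+\gamma\theta mn.\tag{16}$$

**Lemma 2.** *For ASVT, $\sup_t\mathbb E\|Y_t-X_t^\star\|^2<\infty$. For the zero target and $\mu\le1$, $\mathbb E\|Y_t\|^2\le2S$.*

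*Proof:* The matrix $Y_{t+1}-X_{t+1}^\star$ equals $(1-\mu J_t)\odot(Y_t-X_t^\star)$ plus terms bounded in $L^2$. The mask factor multiplies the mean square by $1-\gamma(2-\mu)<1$, which proves the first claim.

For the second, insert $\|\hat X_t\|^2\ge\frac12\|Y_t\|^2-\lambda^2m$ in (16) to get $\mathbb E_t\|Y_{t+1}\|^2\le(1-\gamma/2)\|Y_t\|^2+\gamma S$. ∎

## Appendix B: Noise Floor of ASVT

The target is zero throughout this appendix.

*Proof of (7):* By (16) and Lemma 2,
$$\theta mn\le2\mathcal N+2\lambda\operatorname{av}\|\hat X_t\|_\star.\tag{17}$$
The main step is to bound the second moment of $k_t=\operatorname{rank}\hat X_t$.

Condition on the past, and let $\hat X_t=UFV^T$ be a compact SVD. Then $U^TY_tV=F+\lambda I$. The remainder
$$\Gamma(\Delta)=\Phi(Y_t+\Delta)-\Phi(Y_t)-\langle\hat X_t,\Delta\rangle$$
is convex and at most $\frac12\|\Delta\|^2$. Let $H$ be the symmetric part of $U^T\Delta V$, with positive and negative parts $H_\pm$. Restricting (12) to $X=UAV^T$ with $A\succeq0$ gives
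$$\Phi(Y_t+\Delta)\ge\tfrac12\|(F+H)_+\|^2\ge\tfrac12\|F+H\|^2-\tfrac12\|H_-\|^2.$$
The second inequality holds because $F+H$ is within distance $\|H_-\|$ of the positive semidefinite matrix $F+H_+$. Therefore $\Gamma(\Delta)\ge\frac12\|H_+\|^2$.

The map $\Delta\mapsto UHV^T$ is an orthogonal projection of rank $k_t(k_t+1)/2$. Taking $\Delta=\xi_t/2$ and using the symmetry of its law gives $\mathbb E_t\Gamma(\xi_t/2)\ge\gamma\theta k_t^2/32$. By convexity,
$$\Gamma(\xi_t-\mu J_t\odot\hat X_t)\ge2\Gamma(\xi_t/2)-\Gamma(\mu J_t\odot\hat X_t).$$
Since $\mu<2$, it follows that
$$\mathbb E_t\Phi(Y_{t+1})\ge\Phi(Y_t)-2\gamma\|\hat X_t\|^2+\gamma\theta k_t^2/16.$$
The expectation $\mathbb E\Phi(Y_t)$ is bounded, so summing over $t$ gives
$$\theta\operatorname{av}(k_t^2)\le32\mathcal N.\tag{18}$$

Now $\|\hat X_t\|_\star\le\sqrt{k_t}\|\hat X_t\|$ and $k_t\le m$. Hölder's inequality and (18) give
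$$\operatorname{av}\|\hat X_t\|_\star\le\sqrt{\mathcal N}\,\min\left\{\sqrt m,\ (32\mathcal N/\theta)^{1/4}\right\}.$$
Put $x=\mathcal N/\theta$. By (17), either $x\ge mn/4$ or $q\le4\sqrt x\min\{\sqrt m,(32x)^{1/4}\}$. In the second case, both $x\ge cq^2/m$ and $x\ge cq^{4/3}$ hold. ∎

The upper bound starts from the stationary law of the corresponding diffusion.

**Lemma 3.** *Let $1\le q<\infty$, and let $W\in\mathbb R^{m\times n}$ have density proportional to $\exp(-2\Phi(W)/\theta)$. Then $\mathbb E\|D_\lambda(W)\|^2\le C\theta\nu(q)$.*

*Proof:* Rescale $W$ and $\lambda$ so that $\theta=2$. This leaves $q$ unchanged. Put $X=D_\lambda(W)$, $R=\mathbb E\|X\|^2$, and $s_i=s_i(W)$. The density has Gaussian tails, so integration by parts gives
$$\mathbb E\operatorname{div}G(W)=\mathbb E\langle G(W),X\rangle\tag{19}$$
for every Lipschitz map $G$. The identity map gives $mn=R+\lambda\mathbb E\|X\|_\star$. Thus
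$$R\le mn,\qquad \mathbb E\|X\|_\star\le mn/\lambda\le q.\tag{20}$$

Suppose $G$ is a thresholding map, or a difference of two, and acts on singular values by the function $g$. The divergence formula of [12], written in partial fractions, states that almost everywhere
$$\operatorname{div}G=\sum_{i\le j}g[s_i,s_j]+\sum_{i<j}\frac{g(s_i)+g(s_j)}{s_i+s_j}+(n-m)\sum_i\frac{g(s_i)}{s_i}.\tag{21}$$
Here $g[s,s']=(g(s)-g(s'))/(s-s')$ and $g[s,s]=g'(s)$.

*Step 1: singular values near the threshold.* For $b>0$, let $N_b=\#\{i:|s_i-\lambda|\le b\}$. Take $G=D_{(\lambda-b)_+}-D_{\lambda+b}$. Its function $g$ is nondecreasing, takes values in $[0,2b]$, and has slope one on the interval counted by $N_b$. All terms of (21) are nonnegative, so $\operatorname{div}G\ge N_b^2/2$. By (19) and (20),
$$\|N_b\|_{L^2}\le2\sqrt{bq}.\tag{22}$$

*Step 2: singular values far above the threshold.* The function $\Phi$ is half the squared distance to a convex set, so $\Phi(W)/u$ is jointly convex in $W$ and $u>0$. Marginals of log-concave functions are log-concave [16]. Hence $u\mapsto\log\int e^{-\Phi/u}$ is concave. Its second derivative at $u=1$ is $\operatorname{Var}\Phi-2\mathbb E\Phi$, which is therefore nonpositive. It follows that $\mathbb E\|X\|^4\le(R+2)^2$.

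Let $L_a=\#\{i:a/2<s_i-\lambda\le a\}$. Since $L_a\le N_a$ and $L_a\le4\|X\|^2/a^2$,
$$\|L_a\|_{L^2}\le\min\left\{2\sqrt{aq},\ 4(R+2)/a^2\right\}.\tag{23}$$

*Step 3: the total error.* Take $G=D_\lambda$, so that (19) reads $R=\mathbb E\operatorname{div}G$. Every nonzero fraction in the last two sums of (21) has denominator at least $\lambda$. These sums total at most $n\|X\|_\star/\lambda$, whose mean is at most $q^2/m$.

For the first sum, let $a$ and $b$ range over integer powers of two. A pair $i\le j$ contributes only if $s_i>\lambda$. Choose $a$ with $a/2<s_i-\lambda\le a$, and then the least $b\ge a$ with $s_j\ge\lambda-b$. The index $j$ is counted by $N_b$, and $g[s_i,s_j]\le2a/b$. The last inequality is trivial if $b=a$, and otherwise follows from $s_j<\lambda-b/2$. By Cauchy–Schwarz, (22), and (23),
$$\begin{aligned}\mathbb E\sum_{i\le j}g[s_i,s_j]&\le\sum_a\sum_{b\ge a}\frac{2a}{b}\|L_a\|_{L^2}\|N_b\|_{L^2}\\&\le C\sum_a\min\left\{aq,\ (R+2)\sqrt q\,a^{-3/2}\right\}\le Cq^{4/5}(R+2)^{2/5}.\end{aligned}$$
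The last step sums two geometric series, split at $a^{5/2}=(R+2)/\sqrt q$.

Thus $R\le q^2/m+Cq^{4/5}(R+2)^{2/5}$. Young's inequality and $q\ge1$ give $R\le C(q^{4/3}+q^2/m)$. Together with (20), this proves the lemma. ∎

*Proof of (8):* Let $L=\lfloor h/\gamma\rfloor\ge1$ and replace $h$ by $L\gamma$. This changes $h$ by at most a factor of two, so now $\mu\le2h$ and $h\le1$.

The law in Lemma 3 is invariant for the diffusion
$$dW_s=-D_\lambda(W_s)\,ds+\sqrt\theta\,dB_s.$$
Start the diffusion from this law, independently of the data. By (20) in the original units, $\mathbb E\|D_\lambda(W_s)\|^2\le\theta mn/2$. Hence $\mathbb E\|W_s\|^2\le2S$.

Divide the recursion into blocks of $L$ steps, and match each block with a time interval of length $h$. Within a block, let $K=\sum_tJ_t$. Then $\sum_t\xi_t=\mu\sigma\sqrt K\odot G$, where the root is entrywise and $G$ is a standard Gaussian matrix independent of the masks and the past. Entries of $G$ with $K_{ij}=0$ are drawn afresh. Give $B$ the increment $\sqrt h\,G$ on the matching interval, and fill in the path with an independent Brownian bridge. The resulting $B$ is a Brownian motion.

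Let $Y,W$ be the states at the start of a block, and $Y^+,W^+$ those at its end. Put $X=D_\lambda(Y)$ and $X'=D_\lambda(W)$. Since $\sqrt{\theta h}=\mu\sigma\sqrt{L\rho}$,
$$Y^+-W^+=\big[Y-W-h(X-X')\big]+A_1+A_2,\tag{24}$$
where
$$\begin{aligned}A_1&=\mu\sigma(\sqrt K-\sqrt{L\rho})\odot G-\mu(K-L\rho)\odot X,\\A_2&=\int(D_\lambda(W_s)-X')\,ds-\mu\sum_tJ_t\odot(\hat X_t-X).\end{aligned}$$

The term $A_1$ has mean zero given the past. Also $\mathbb E(\sqrt{K_{ij}}-\sqrt{L\rho})^2\le\operatorname{Var}(K_{ij})/(L\rho)\le1$. With Lemma 2, this gives
$$\mathbb E\|A_1\|^2\le\mu\theta mn+2\mu hS.$$

To bound $A_2$, let $U_t$ be any matrices determined before time $t$. Splitting $J_t$ into its mean and a martingale difference gives, for any partial block,
$$\Big\|\mu\sum_tJ_t\odot U_t\Big\|_{L^2}\le(h+\sqrt{\mu h})\max_t\|U_t\|_{L^2}\le3h\max_t\|U_t\|_{L^2}.\tag{25}$$
Set $\eta=h\sqrt S+\sqrt{h\theta mn}$, so that $\eta\le2\sqrt S$. Taking $U_t=\hat X_t$ shows that $\|Y_t-Y\|_{L^2}\le C\eta$ within the block. The diffusion equation likewise gives $\|W_s-W\|_{L^2}\le C\eta$. Since $D_\lambda$ is nonexpansive, a second use of (25) gives $\|A_2\|_{L^2}\le Ch\eta$.

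By (13), the squared norm of the bracket in (24) is at most $\|Y-W\|^2-h\|X-X'\|^2$. Its $L^2$ norm is therefore at most $C\sqrt S$. Expanding (24) yields
$$\mathbb E\|Y^+-W^+\|^2\le\mathbb E\|Y-W\|^2-h\,\mathbb E\|X-X'\|^2+C\big(h\eta\sqrt S+\mu\theta mn\big).$$
So the long-run average of $\mathbb E\|X-X'\|^2$ over blocks is at most $C(\eta\sqrt S+\mu\theta mn/h)$.

Finally, write $\hat X_t=X'+(X-X')+(\hat X_t-X)$. Lemma 3 bounds the first term, and the last has mean square at most $C\eta^2\le 2C\eta\sqrt S$. Since $\eta\sqrt S=hS+\sqrt{hS\theta mn}$, (8) follows. ∎

## Appendix C: Tracking Error of ASVT

**Lemma 4.** *Let $\mu\le1$ and $\Lambda=\beta+\tau/\gamma$. Each of the three algorithms satisfies*
$$\mathcal R\le C\left(\mathcal N+v^2+r\Lambda^2+m\tau^2/\gamma\right).$$

*Proof:* Run a second copy of (11), marked by primes, on the zero target with the same masks and noise. Set
$$g_t=e_t-\hat X_t',\qquad H_t=Z_t-Z_t',\qquad\delta_t=X_{t+1}^\star-X_t^\star.$$
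The difference $\Delta_t=Y_t-Y_t'-X_t^\star=g_t+\beta H_t$ obeys
$$\Delta_{t+1}=\Delta_t-(\mu J_t\odot g_t+\tau H_t+\delta_t).$$
Since $\|H_t\|_{\rm op}\le2$ and $\operatorname{rank}\delta_t\le2r$, we have $\|H_t\|^2\le4m$ and $|\langle H_t,\delta_t\rangle|\le3\sqrt r\,\alpha$. By (15), $\langle H_t,g_t\rangle\ge-2\sqrt r\|e_t\|$. The conditional mean square of the increment is at most $\frac32\gamma\|g_t\|^2+24m\tau^2+6\alpha^2$. Therefore
$$\frac{\mathbb E_t\|\Delta_{t+1}\|^2-\|\Delta_t\|^2}{\gamma}\le-\tfrac12\|g_t\|^2+4\Lambda\sqrt r\|e_t\|+2v\|g_t\|+6\Lambda\sqrt r\,v+\frac{24m\tau^2}{\gamma}+6v^2.$$
Insert $\|e_t\|\le\|g_t\|+\|\hat X_t'\|$, apply Young's inequality, and sum over $t$. This gives
$$\operatorname{av}\|g_t\|^2\le C\left(\Lambda\sqrt{r\mathcal N}+r\Lambda^2+v^2+m\tau^2/\gamma\right).\tag{26}$$
The lemma follows from $\|e_t\|^2\le2\|g_t\|^2+2\|\hat X_t'\|^2$. ∎

*Proof of Theorem 3:* Bound (10) is Lemma 4 with $(\beta,\tau)=(\lambda,0)$. Hölder's inequality gives $\varepsilon^2\le\mathcal R$. For the rest of (9), assume $\varepsilon<\infty$.

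Fix a rank-$r$ matrix $P$ whose nonzero singular values equal $r^{-1/2}$. For a target $X_t^\star=a_tP$, put $y_t=\mathbb E\langle Y_t,P\rangle$. By (3) and Lemma 2,
$$|y_{t+1}-y_t|\le\gamma\,\mathbb E\|e_t\|,\qquad\sup_t|y_t-a_t|<\infty.\tag{27}$$
The ramp $a_t=\alpha t$ gives $\alpha\le\gamma\varepsilon$, that is, $\varepsilon\ge v$.

Next take $a_t=a\cos\omega t$, with $a=24\varepsilon$ and $\omega=\alpha/a<1$. This target satisfies (A3). We have $a_t=b_t-b_{t-1}$, where
$$b_t=\frac{a\sin(\omega(t+1/2))}{2\sin(\omega/2)},\qquad|b_t|\le\frac{2a^2}{\alpha}.$$
Summation by parts and (27) give $\operatorname{av}(a_ty_t)\le2a^2\varepsilon/v$.

On the other hand, $Y_t=X_t^\star+e_t+\lambda Z_t$, so (14) gives
$$a_ty_t=\mathbb E\langle Y_t,X_t^\star\rangle\ge a_t^2-a\,\mathbb E\|e_t\|+\lambda\sqrt r\left(|a_t|-6\,\mathbb E\|e_t\|\right).$$
The time average of $a_t^2$ is $a^2/2$, and $|a_t|\ge a_t^2/a$. Hence $\operatorname{av}(a_ty_t)\ge\lambda\sqrt r\,a/4$. Comparing the two bounds gives $v\lambda\sqrt r\le8a\varepsilon=192\varepsilon^2$. ∎

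*Proof of Theorem 1:* Note that $nr\le d\le mn$.

For the lower bound, assume $\mathcal R<\infty$, and put $x=\mathcal R^{3/2}/(v\theta)$ and $y=\mathcal R/\theta$. Claim (5) is equivalent to $x\ge cd$. The two bounds in (9) give, respectively,
$$y\le x,\qquad q\ge c\,mn\sqrt{ry}\,/x.$$
By (7), either $y\ge c\,mn$, which proves the claim, or both $y\ge cq^2/m$ and $y\ge cq^{4/3}$ hold. The first of these gives $x\ge cn\sqrt{mr}$. The second gives
$$x^{5/3}\ge x^{4/3}y^{1/3}\ge c\,(mn\sqrt r)^{4/3},$$
so $x\ge c(mn)^{4/5}r^{2/5}$. This proves (5).

For the upper bound, the choice (6) gives
$$v^2=r\lambda^2=\theta d=(\alpha\sigma^2d/\rho)^{2/3},\qquad q=mn\sqrt{r/d}\ge1.$$
The two terms in (2) ensure that $q^{4/3}\le d$ and $q^2/m\le d$. Also $S\le2\theta dm/r$ and $mn\le d\sqrt{m/r}$. Take $h=(r/m)^{3/2}$. Since $\mu\le(r/m)^2\le h$, every term in (8) is at most $C\theta d$. Bound (10) completes the proof. ∎

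## Appendix D: Analysis of SVR-LMS and PLMS

*Proof of Theorem 4:* Consider the zero target. Write (11) as $Y_{t+1}=A+\zeta$, where
$$A=Y_t-\gamma\hat X_t-\tau Z_t,\qquad\zeta=\xi_t-\mu(J_t-\rho)\odot\hat X_t.$$
Let $p_j(W)=\sum_is_i(W)^j$. For both algorithms, a singular value $s$ of $Y_t$ becomes a singular value $b\le(1-\gamma)|s-\tau|+\gamma\tau$ of $A$. Hence $b\le\max\{s,\tau\}$. Convexity and the inequality $(s-\tau)^4\le s^4-\tau s^3+\tau^4$ give
$$p_4(A)\le(1-\gamma)\left[p_4(Y_t)-\tau p_3(Y_t)\right]+m\tau^4.\tag{28}$$

Given the past, the entries of $\zeta$ are independent and centered, with
$$w_{ij}:=\mathbb E_t\zeta_{ij}^2\le\gamma\theta+\gamma\mu[\hat X_t]_{ij}^2,\qquad\mathbb E_t\zeta_{ij}^4\le C\gamma\mu\big(\theta^2+[\hat X_t]_{ij}^4\big).$$
Expanding $p_4(W)=\|WW^T\|^2$ gives
$$\mathbb E_tp_4(A+\zeta)\le p_4(A)+2\mathbb E_t\|A^T\zeta\|^2+8\mathbb E_t\|A\zeta^T\|^2+2\mathbb E_tp_4(\zeta).$$

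Put $u=\gamma\theta n$. The fourth powers of the row norms of any $W$ sum to at most $p_4(W)$, and the same holds for columns. By Cauchy–Schwarz, each of the two middle expectations is at most
$$u\|A\|^2+\gamma\mu\sqrt{p_4(A)\,p_4(\hat X_t)}.$$
By independence,
$$\mathbb E_tp_4(\zeta)\le\sum_{i,j}\mathbb E_t\zeta_{ij}^4+\sum_i\Big(\sum_jw_{ij}\Big)^2+\sum_j\Big(\sum_iw_{ij}\Big)^2\le C\left[mu(\theta+u)+\gamma\mu\,p_4(\hat X_t)\right].$$
Combine these bounds with (28), $b\le\max\{s,\tau\}$, and $p_4(\hat X_t)\le p_4(Y_t)$ to obtain
$$\mathbb E_tp_4(Y_{t+1})\le(1-\gamma+C\gamma\mu)p_4(Y_t)-(1-\gamma)\tau p_3(Y_t)+Cu\,p_2(Y_t)+Cm(\tau^4+u^2+u\theta).$$

For $c_0$ small, the first coefficient is at most one and $\gamma\le1/2$. Young's inequality gives $Cus^2\le\tau s^3/4+C'u^3/\tau^2$. Summing over $t$ then yields
$$\operatorname{av}p_3(Y_t)\le Cm\left(u/\tau+\tau+\sqrt\theta\right)^3.$$
By Hölder's inequality,
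$$\mathcal N\le\operatorname{av}p_2(Y_t)\le Cm\left(u^2/\tau^2+\tau^2+\theta\right).$$

With the stated parameters, $(\tau/\gamma)^2=\theta d/r$ and $v^2=mu^2/\tau^2=\theta d$. Also $m\tau^2\le m\tau^2/\gamma\le\theta d$, $m\le d$, and $\Lambda\le2\tau/\gamma$. Lemma 4 gives $\mathcal R\le C\theta d$, as claimed. ∎

*The truncation benchmark.* Take $\lambda=0$ and $\mu\le1$. In the notation of Lemma 4, the LMS iterate is $X_t^\star+g_t+\hat X_t'$, and (26) gives $\operatorname{av}\|g_t\|^2\le Cv^2$. Given the masks, $\hat X_t'$ has independent centered Gaussian entries of variance at most $\theta$, so $\mathbb E\|\hat X_t'\|_{\rm op}^2\le C\theta n$. The error $\tilde e$ of the best rank-$r$ approximation has rank at most $2r$ and satisfies $\|\tilde e\|^2\le2\langle g_t+\hat X_t',\tilde e\rangle$. Hence $\|\tilde e\|\le2\|g_t\|+2\sqrt{2r}\|\hat X_t'\|_{\rm op}$, which gives the bound in Sec. IV.
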